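# A SHORT CONVERGENCE PROOF FOR LEARNING SPARSITY-CONSTRAINED GAUSSIAN GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

US Patent 11,216,743 B2 minimizes a Gaussian negative log-likelihood with a positive quadratic penalty, subject to a bound on the number of nonzeros. Its algorithm mixes Newton steps with periodic projected gradient steps under a nonmonotone line search. Its main result is that, from a feasible start and with symmetric projections, every accumulation point is stationary and is a strict local minimizer. This note gives a short, self-contained proof under the same hypotheses. The proof takes one accumulation point of largest objective value and follows the iterates backward from it. It needs neither the usual preliminary lemma that the steps tend to zero nor any case distinction on the support. It also shows that the whole sequence converges.

## REFERENCES CITED

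**Patent documents**

[1] D. Phan, M. Menickelly, J. R. Kalagnanam, T. Idé, "Learning sparsity-constrained Gaussian graphical models in anomaly detection," US 11,216,743 B2, 2022.

**Other publications**

[2] D. Phan, M. Menickelly, "On the solution of ℓ0-constrained sparse inverse covariance estimation problems," INFORMS J. Comput. 33, 2021.

[3] L. Grippo, F. Lampariello, S. Lucidi, "A nonmonotone line search technique for Newton's method," SIAM J. Numer. Anal. 23, 1986.

[4] C. Kanzow, P. Mehlitz, "Convergence properties of monotone and nonmonotone proximal gradient methods revisited," arXiv:2112.01798.

[5] G. Olikier, I. Waldspurger, "Projected gradient descent accumulates at Bouligand stationary points," arXiv:2403.02530.

[6] X. Jia, K. Wang, "Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka–Łojasiewicz property," arXiv:2612.50481.

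[7] Y. Qian, T. Tao, S. Pan, H. Qi, "GLL-type nonmonotone descent methods revisited under Kurdyka–Łojasiewicz property," arXiv:2504.11385.

[8] E. Pauwels, "A note on stationarity in constrained optimization," arXiv:2402.09831.

[9] A. Beck, Y. C. Eldar, "Sparsity constrained nonlinear optimization: optimality conditions and algorithms," SIAM J. Optim. 23, 2013.

[10] Z. Lu, "Optimization over sparse symmetric sets via a nonmonotone projected gradient method," arXiv:1509.08581.

[11] R. T. Rockafellar, R. J-B Wets, *Variational Analysis*, Springer, 1998.

[12] J. J. Moré, D. C. Sorensen, "Computing a trust region step," SIAM J. Sci. Stat. Comput. 4, 1983.

## STATEMENT REGARDING PRIOR WORK

The model, the algorithm and the result reproved here come from [1], where the result is stated as Theorems 4 and 5. A related journal article is [2]. The comparisons below refer to the text of [1]. Citations are given for credit only, and no proof below relies on them.

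## BACKGROUND

A faulty sensor can be located by comparing sparse precision matrices learned from two periods of data. Learning such a matrix under a cardinality constraint is a nonconvex problem, so the natural guarantee for an algorithm is local optimality.

The main obstacle to this guarantee is that the line search lets the objective increase. The established treatment, due to Grippo, Lampariello and Lucidi [3], first proves that the steps tend to zero. One shows that the maximum of the objective over a window of recent iterates is monotone, and selects the indices attaining it. One then runs a joint induction on step lengths and objective values, and covers all indices by bounded shifts of the selected ones.

Lemma 3 of [1] appeals to this induction without writing it out. It is carried out in [4, Proposition 4.1] and, most recently, in [6, Proposition 4.1], and it is imported in [5, Proposition 4.6]. Convergence of the whole sequence is obtained in [6, 7] by a further Kurdyka–Łojasiewicz analysis. Pauwels [8] gives a concise proof of stationarity, but for a small constant stepsize, where the objective is monotone.

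The proof in [1] has a second source of length. It separates the cases of an active and an inactive cardinality constraint three times: for the line search, for uniqueness of the projection, and for local minimality.

## BRIEF SUMMARY

Choose an accumulation point $X^*$ of largest objective value. The acceptance test shows at once that if a subsequence tends to $X^*$, then so does the subsequence of its predecessors. This fact is used twice.

1. Stepping back to the latest gradient step shows that $X^*$ is stationary, and hence a strict local minimizer.
2. A late iterate near $X^*$ must then have a predecessor near $X^*$. Counting down shows that all late iterates are near $X^*$, so there is no other accumulation point to examine.

The two supporting lemmas use standard ideas. The stationarity condition is the L-stationarity of [9]. Uniqueness of the projection at shorter steps appears in [11, Example 6.16] and [8, Theorem 2], and local optimality for convex sparse problems appears in [10]. The stepsize bound combines Taylor's theorem with the projection estimate of [5, Proposition 2.1].

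In the main proof, the idea of stepping backward comes from [3], and the countdown is a time-reversed relative of the isolated-accumulation-point lemma [12, Lemma 4.10]. The contribution is to combine them at a single point, so that strict local minimality, which has to be proved anyway, replaces the lemma on vanishing steps. I have not seen this argument in the earlier work. It uses strong convexity, and does not replace the analyses in [4–7] for general objectives.

## DETAILED DESCRIPTION

Write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, let $\|\cdot\|$ be the Frobenius norm, and let $\|X\|_0$ count the nonzero entries of $X$. The notation $X\succ0$ means that $X$ is symmetric and positive definite.

### The Sparse Graphical Model

Fix a symmetric positive semidefinite $n\times n$ matrix $S$, a number $\lambda>0$, an integer $\kappa\ge n$, and a set $\mathcal I$ of index pairs. Let $\mathcal E$ be either $\mathbb R^{n\times n}$, as in [1], or its subspace of symmetric matrices. The proofs are the same for both. The set

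$$\Omega=\{X\in\mathcal E:\ \|X\|_0\le\kappa,\ X_{ij}=0\text{ for }(i,j)\in\mathcal I\}$$

is closed. Problem (14) of [1] is

$$\min_{X\in\Omega,\ X\succ0}\ f(X)=\operatorname{tr}(SX)-\log\det X+\frac\lambda2\|X\|^2. \tag{1}$$

On the positive definite cone, $\nabla f(X)=S-X^{-1}+\lambda X$ and $\nabla^2f(X)=X^{-1}\otimes X^{-1}+\lambda I$. In particular,

$$f(Y)\ge f(X)+\langle\nabla f(X),Y-X\rangle+\frac\lambda2\|Y-X\|^2\qquad(X,Y\succ0). \tag{2}$$

### First-Order Stationarity Conditions

Let $P_\Omega(A)$ be the set of points of $\Omega$ nearest to $A$. For $X\succ0$ and $t>0$, expanding the square shows that $P_\Omega(X-t\nabla f(X))$ is the set of minimizers over $\Omega$ of

$$h_{t,X}(Y)=\langle\nabla f(X),Y-X\rangle+\frac1{2t}\|Y-X\|^2 .$$

Let $\rho(X)>0$ be the least absolute value of a nonzero entry of $X$.

**Lemma 1.** *Let $X$ be feasible for (1), let $T>0$, and suppose that $h_{T,X}\ge0$ on $\Omega$. Then*

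$$P_\Omega(X-t\nabla f(X))=\{X\}\quad\text{for all }t\in(0,T), \tag{3}$$

*and*

$$f(Y)\ge f(X)+\frac\lambda2\|Y-X\|^2\quad\text{for all feasible }Y\text{ with }\|Y-X\|<\rho(X). \tag{4}$$

**Proof 1.** For $0<t<T$ and $Y\in\Omega\setminus\{X\}$ we have $h_{t,X}(Y)>h_{T,X}(Y)\ge0=h_{t,X}(X)$. This proves (3).

A matrix $Y$ as in (4) is nonzero wherever $X$ is. Hence, for $0<s\le1$, the matrix $X+s(Y-X)$ has its support inside that of $Y$, and so belongs to $\Omega$. Dividing $h_{T,X}(X+s(Y-X))\ge0$ by $s$ and letting $s\downarrow0$ gives $\langle\nabla f(X),Y-X\rangle\ge0$. Now (2) gives (4). ∎

Condition (3) is the optimality condition (27) of [1]. Condition (4) makes $X$ a strict local minimizer.

### Algorithm Description

Fix $\sigma\in(0,1)$, $\delta>0$, $0<\alpha_{\min}\le\alpha_{\max}$, and integers $0<p<q$. Fix also integers $m_k\in[0,k]$ with $m_k\to\infty$, and put

$$f^k_{\max}=\max\{f(X^j):m_k\le j\le k\}.$$

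The window of length $M$ used in [1] is the case in which $m_k=k-M+1$ for $k\ge M$. At iteration $k$, a trial point $Z\in\Omega$ *passes* if both of the following hold:

- **(C1)** $f(Z)\le f^k_{\max}-\frac\delta2\|Z-X^k\|^2$;
- **(C2)** $Z\succ0$.

> **Algorithm 1.** For $k=0,1,2,\dots$:
>
> **Step 1 (Newton step).** If $k\not\equiv p\pmod q$, test finitely many points of $\Omega$. Any one that passes may be taken as $X^{k+1}$.
>
> **Step 2 (gradient step).** If $X^{k+1}$ has not been chosen, take $\alpha_{k,0}\in[\alpha_{\min},\alpha_{\max}]$. For $t=\alpha_{k,0},\ \sigma\alpha_{k,0},\ \sigma^2\alpha_{k,0},\dots$, test a point of $P_\Omega(X^k-t\nabla f(X^k))$. Let $X^{k+1}$ be the first that passes, and let $\alpha_k$ be its value of $t$.

Algorithm 1 of [1], run without a stopping test, is an instance. There, Step 1 tests projections of damped approximate Newton steps until the damping factor falls below a fixed positive threshold, and $\alpha_{k,0}$ is a clipped Barzilai–Borwein stepsize.

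**Remark 1.** Remark 1 of [1] stipulates that the selected projections are symmetric. Only a weaker convention is needed here: *a trial point of Step 2 with positive diagonal is symmetric.*

This is automatic when $\mathcal E$ consists of symmetric matrices. For $\mathcal E=\mathbb R^{n\times n}$, keeping the $\kappa$ largest permitted entries in absolute value achieves it if $\mathcal I$ is symmetric, $\kappa-n$ is even, and mirror entries are adjacent in the sorted order. The conditions on $\mathcal I$ and $\kappa$ can be arranged without changing (1), since a feasible matrix is symmetric and has $n$ plus an even number of nonzeros.

### Convergence Analysis

**Assumption 1.** The initial point $X^0$ is feasible for (1), and the convention of Remark 1 holds.

The first task is to bound the iterates and the gradient stepsizes.

**Lemma 2.** *Under Assumption 1, the set $\mathcal L=\{X\in\Omega:X\succ0,\ f(X)\le f(X^0)\}$ is compact, every line search ends, and all iterates lie in $\mathcal L$. There is $T>0$ such that $\alpha_k\ge T$ at every gradient step.*

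**Proof 2.** Let $X\succ0$ have eigenvalues $\mu_1,\dots,\mu_n$. Since $\operatorname{tr}(SX)\ge0$,

$$f(X)\ge\sum_{i=1}^n\Big(\frac\lambda2\mu_i^2-\log\mu_i\Big).$$

Each summand is bounded below, and tends to $+\infty$ as $\mu_i\to0$ or $\mu_i\to\infty$. So the eigenvalues of all matrices in $\mathcal L$ lie in one interval $[2r,R]$ with $r>0$. As $\Omega$ is closed and $f$ is continuous on the cone, $\mathcal L$ is compact. Let $c>0$ bound $\|\nabla f\|$ on $\mathcal L$.

Suppose that $X^0,\dots,X^k\in\mathcal L$, and let $X^k+D$ be a trial point of Step 2 with stepsize $t$. The inequality $h_{t,X^k}(X^k+D)\le h_{t,X^k}(X^k)=0$ reads

$$\langle\nabla f(X^k),D\rangle\le-\frac1{2t}\|D\|^2, \tag{5}$$

so $\|D\|\le2tc$ by Cauchy–Schwarz.

If $2tc\le r$, then $X^k+D$ has positive diagonal and is therefore symmetric. Every matrix on the segment from $X^k$ to $X^k+D$ then has eigenvalues at least $r$, so the Hessian there has operator norm at most $\beta=r^{-2}+\lambda$. Taylor's theorem and (5) give

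$$f(X^k+D)\le f(X^k)-\frac12\Big(\frac1t-\beta\Big)\|D\|^2 .$$

Since $f(X^k)\le f^k_{\max}$, the trial point passes whenever $t\le\tau:=\min\{r/(2c),\,1/(\beta+\delta)\}$. The search therefore ends with $\alpha_k\ge T:=\min\{\alpha_{\min},\sigma\tau\}$.

Whichever step produces $X^{k+1}$, conditions (C1) and (C2) place it in $\mathcal L$. The argument thus applies at every iteration. ∎

**Theorem 1.** *For problem (1), under Assumption 1, the iterates of Algorithm 1 converge to a feasible matrix $X^*$ that satisfies (3) and (4), with $T$ as in Lemma 2. In particular, every accumulation point satisfies the stationarity condition (3) and is a strict local minimizer of (1).*

**Proof 3.** Put $f^*=\limsup_k f(X^k)$. By Lemma 2, there is an accumulation point $X^*\in\mathcal L$ with $f(X^*)=f^*$. Since $m_k\to\infty$, we have $\limsup_k f^k_{\max}\le f^*$. By (C1),

$$\frac\delta2\|X^k-X^{k-1}\|^2\le f^{k-1}_{\max}-f(X^k).$$

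Along any subsequence tending to $X^*$, the right side has upper limit at most $0$. Hence, for any indices $k_i\to\infty$,

$$X^{k_i}\to X^*\quad\Longrightarrow\quad X^{k_i-1}\to X^*. \tag{6}$$

*Stationarity of $X^*$.* Take a subsequence $X^{k_i}\to X^*$. Applying (6) $q$ times gives $X^{k_i-j}\to X^*$ for $j=0,\dots,q$. One of the indices $k_i-q,\dots,k_i-1$ is congruent to $p$ modulo $q$; call it $l_i$. Iteration $l_i$ is a gradient step, and both $X^{l_i}$ and $X^{l_i+1}$ tend to $X^*$.

Fix $Y\in\Omega$ and write $l=l_i$. Since $X^{l+1}$ minimizes $h_{\alpha_l,X^l}$ over $\Omega$ and $\alpha_l\ge T$,

$$\langle\nabla f(X^l),X^{l+1}-X^l\rangle\le h_{\alpha_l,X^l}(X^{l+1})\le h_{\alpha_l,X^l}(Y)\le h_{T,X^l}(Y).$$

Letting $i\to\infty$ gives $0\le h_{T,X^*}(Y)$. By Lemma 1, $X^*$ satisfies (3) and (4).

*Convergence to $X^*$.* The set $K=\{k:\|X^k-X^*\|<\rho(X^*)\}$ is infinite. For $k\in K$, (4) gives

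$$\frac\lambda2\|X^k-X^*\|^2\le f(X^k)-f^*.$$

By the definition of $f^*$, it follows that $X^k\to X^*$ along $K$. By (6), also $X^{k-1}\to X^*$ along $K$. So there is $k_0$ such that $k\in K$ and $k>k_0$ imply $k-1\in K$. Counting down from arbitrarily large elements of $K$ shows that $K$ contains every $k\ge k_0$. Hence the whole sequence converges to $X^*$. ∎

**Remark 2.** The classical lemma deduces $\|X^{k+1}-X^k\|\to0$ from the acceptance test and uniform continuity, whatever the steps are. It is not concealed in Proof 3, because that deduction is false for the windows allowed here.

To see this, take the function $x^2$ on the real line, with $\delta=2$ and peaks $a_i=1+1/i$. From $a_i$, jump to $0$, then climb to $a_{i+1}$ in finitely many steps of length at most $(a_i^2-a_{i+1}^2)^{1/2}$. Let $m_k$ be the time of the latest peak. Then $m_k\to\infty$, the sequence is bounded, and (C1) always holds, yet infinitely many steps are longer than $1$.

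## WHAT IS PROVED

For problem (1) with $\lambda>0$, under Assumption 1:

1. Every line search of Algorithm 1 ends, and every accumulation point is stationary and a strict local minimizer. This gives Theorems 4 and 5 of [1] in full.
2. The whole sequence converges, with the quadratic growth bound (4) at its limit. Lemma 3 of [1], on vanishing steps and convergent objective values, follows as a consequence.
3. Both conclusions hold for line-search windows of unbounded length, provided that their left endpoints tend to infinity.
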